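\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tiln}{\tilde n}
\newcommand{\tilh}{\tilde h}

\title{Why is the finite dimensional Diffusion Maps embedding well behaved?\\ A short proof of the tangent space rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a family of $d$-dimensional submanifolds of $\R^D$ with smoothness $k$, Bo and Meil\u{a} bounded the error of tangent space estimation after a finite dimensional Diffusion Maps (DM) embedding $\varphi$ by
\[
\mathbb{E}\max_{1\le j\le\tiln}\angle\big(T_{Y_j}\varphi(M),\hat T_j\big)\le C\Big(\frac{\log n}{n}\Big)^{\frac{k-1}{(8d+16)k}}.
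\]
We give a short proof from classical facts. It cites neither a spectral convergence theorem for graph Laplacians nor a risk bound for local polynomials, the two results on which the original proof rests. It also gives the smaller embedding error $O\big((\frac{\log n}{n})^{\frac1{4d+13}}\big)$, dispenses with two technical assumptions, and corrects a logarithmic factor in the subsample size for fits of degree $k-1$.
\end{abstract}

\section{Introduction}

The Diffusion Maps (DM) embedding \cite{CL} represents a manifold $M$ by weighted eigenfunctions of its Laplace--Beltrami operator $\Delta$. With all eigenfunctions it is an embedding, and it is asymptotically isometric \cite{BBG}. A finite number of them, controlled by the geometry, is enough for an embedding \cite{Bates} and for an almost isometry \cite{Portegies}.

In practice the eigenfunctions are replaced by eigenvectors of a graph Laplacian built on a sample. The consistency of this step has been studied in $L^2$ \cite{GGHS,CW22,BP} and in $L^\infty$ \cite{DWW,CGL,WR}. Recently, \cite{CW26} compared powers of the graph transition matrix directly with the heat semigroup.

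Bo and Meil\u{a} \cite{BM} combined the geometric and the statistical questions, and obtained a rate for estimating the tangent spaces of $\varphi(M)$ from the output of the DM algorithm. Theirs is the only proof of this rate that we know. It bounds the derivatives, the pushforward density, the local reach and the global reach of $\varphi(M)$. It then invokes the spectral convergence theorem of Dunson, Wu and Wu \cite{DWW}, and adapts the local polynomial theorem of Aamari and Levrard \cite{AL} to dependent noise.

This paper proves the rate without those two theorems, and without estimating the reach of $\varphi(M)$ or the density on it. First, the coordinate functions of $M$ are well approximated by finitely many eigenfunctions, which makes $\varphi$ bi-Lipschitz (Section~\ref{sec:geom}). Second, the reach of $M$ alone forces the ambient Gaussian to solve the heat equation up to an error bounded in $L^1$, which leads to uniform convergence of the eigenvectors (Section~\ref{sec:conv}). Third, the tangent space error is the linear part of a polynomial, and this polynomial is controlled by the sample points near its maximum (Section~\ref{sec:tangent}). Probability enters only through Chernoff's bound for the number of points in a cell.

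\section{Background and assumptions}

\subsection{Manifolds and the Diffusion Map}

Let $M\subset\R^D$ be a smooth, closed, connected submanifold of dimension $d$, with geodesic distance $d_M$. We write $|U|$ for the volume of $U\subset M$, and $\omega_d$ for the volume of the unit ball of $\R^d$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, and let $e_0,e_1,\dots$ be an orthonormal eigenbasis. The heat semigroup $H_s=e^{s\Delta}$ has kernel $K_s(x,y)$. For fixed $t>0$ and $m$, the Diffusion Map is
\[
\varphi(x)=c_t\big(e^{-\lambda_it/2}e_i(x)\big)_{i=1}^m,\qquad c_t=\sqrt2\,(4\pi)^{d/4}t^{(d+2)/4}.
\]

Given an i.i.d.\ sample $X_1,\dots,X_n$ from a distribution $P$ on $M$, the algorithm of \cite{BM} sets
\[
h=\Big(\frac{\log n}{n}\Big)^{\frac1{4d+13}},\quad k_h(x,y)=e^{-\frac{|x-y|^2}{4h^2}},\quad q_i=\sum_jk_h(X_i,X_j),\quad W_{ij}=\frac{k_h(X_i,X_j)}{q_iq_j}.
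\]
Let $\mathsf D$ be the diagonal matrix of row sums of $W$. Let $0=\mu_0\le\mu_1\le\cdots$ be the eigenvalues of $(I-\mathsf D^{-1}W)/h^2$, with $\mathsf D$-orthogonal eigenvectors $v_i$ normalized by
\begin{equation}\label{eq:norm}
\omega_dh^d\sum_{j=1}^n\frac{v_i(j)^2}{n_j}=1,\qquad n_j=\#\{l:|X_l-X_j|\le h\}.
\end{equation}
The output is $\hat Y_j=c_t\big(e^{-\mu_it/2}v_i(j)\big)_{i=1}^m$, which estimates $Y_j=\varphi(X_j)$.

\subsection{Assumptions}\label{sec:ass}

Let $\PP$ be a family of distributions whose supports $M$ and densities $f$ satisfy the following bounds.

\begin{assumption}[Reach and volume]\label{as:reach}
The reach of $M$ is at least $\tau>0$, and $|M|\le V$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Let $k\ge2$. For each $p\in M$ there is an injective $C^k$ map $\Psi_p:B_{T_pM}(0,\frac1{4L_\perp})\to M$ such that $\Psi_p(0)=p$, $d_0\Psi_p$ is the inclusion, $\|d^2\Psi_p\|\le L_\perp$, and $\|d^i\Psi_p\|\le L_i$ for $3\le i\le k$.
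\end{assumption}

\begin{assumption}[Density]\label{as:dens}
We have $0<f_{\min}\le f\le f_{\max}$ and $|\nabla f|+|\Delta f|\le L_f$.
\end{assumption}

The main theorem of \cite{BM} inherits three conventions from Section 4 of that paper.
\begin{enumerate}
\item The sampling is uniform. This is a special case of Assumption~\ref{as:dens}.
\item Eigenfunctions are matched to eigenvectors, by signs for simple eigenvalues and by a choice of basis in each eigenspace otherwise. We do the same.
\item The sample is so large that $h\le\mathcal K\,\Gamma_m^2$, where $\mathcal K$ is a constant and
\[
\Gamma_m=\min\{|\lambda_i-\lambda_l|:1\le i\le m,\ l\ge0,\ \lambda_l\ne\lambda_i\}>0 .
\]
We only require $\Gamma_m\ge C_0h$. This is weaker once $n$ exceeds a constant, and for bounded $n$ there is nothing to prove.
\end{enumerate}

The constants $c,C$, and those in $O(\cdot)$, are uniform over $\PP$ and over the choice of eigenbasis. They may depend on $t$ and $m$, but not on $n$, $D$ or $\Gamma_m$.

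\subsection{Direct consequences of the assumptions}

We collect the classical facts used below.

\paragraph{Geometry.}
For $x,y\in M$, the component $z^\perp$ of $z=y-x$ normal to $T_yM$ satisfies \cite[Theorem 4.18]{Federer}
\begin{equation}\label{eq:federer}
|z^\perp|\le|z|^2/(2\tau).
\end{equation}
So the second fundamental form is at most $1/\tau$, the curvature is bounded, and the mean curvature vector $\nu=\Delta(\mathrm{id})$, which is normal to $M$, has length at most $d/\tau$. The injectivity radius is at least $\pi\tau$ \cite{AKC}. Also $d_M(x,y)\le2\tau\arcsin\frac{|x-y|}{2\tau}$ when $|x-y|<2\tau$ \cite{BLW}.

By volume comparison, geodesic balls of radius $r\le c$ and the sets $M\cap B(x,r)$, $x\in M$, therefore have volume $\omega_dr^d(1+O(r))$. Packing such balls gives
\begin{equation}\label{eq:geom}
\operatorname{diam}M\le C,\qquad d_M(x,y)\le C_1|x-y|,\qquad |M\cap B(x,r)|\le Cr^d\quad(r>0).
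\end{equation}

\paragraph{Heat semigroup.}
The Li--Yau bound \cite{LY} gives $K_s(x,x)\le Cs^{-d/2}$ for $s\le4$. This bound and the reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} give, respectively,
\begin{equation}\label{eq:heat}
\|H_su\|_\infty\le Cs^{-d/4}\|u\|_2,\qquad \|\nabla H_su\|_\infty\le Cs^{-1/2}\|u\|_\infty\qquad(0<s\le2).
\end{equation}
Since $\sum_ie^{-\lambda_i}=\int K_1(x,x)\,dx\le C$, we have $\lambda_i\ge\log(i/C)$. All constants so far depend only on $d,\tau,V$.

The min-max principle, applied to tent functions on $m+1$ disjoint balls, gives $\lambda_m\le C$. Hence $\|e_i\|_\infty+\|\nabla e_i\|_\infty\le C$ for $i\le m$, by \eqref{eq:heat}. We fix a uniform bound $\Lambda\ge1$ for $\|d\varphi\|$.

\paragraph{Schauder estimates.}
Consider a bounded solution of a homogeneous, linear, uniformly elliptic equation on a ball, with coefficients bounded in $C^{j,1/2}$, $j\ge0$. On a smaller ball the solution is bounded in $C^{j+1,1/2}$ if the equation is in divergence form, and in $C^{j+2,1/2}$ if it is in nondivergence form \cite[Chapters 6 and 8]{GT}.

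\section{Properties of the embedding $\varphi(M)$}\label{sec:geom}

\subsection{Lower bound on distances}

\begin{definition}
The pair $(t,m)$ is \emph{admissible} if, uniformly over $\PP$ and over eigenbases,
\begin{equation}\label{eq:bilip}
|\varphi(x)-\varphi(y)|\ge c\,d_M(x,y)\qquad(x,y\in M).
\end{equation}
\end{definition}

For such a pair, $\varphi$ is an embedding.

\begin{lemma}\label{lem:bilip}
There is $m_0=m_0(d,\tau,V)$ such that $(t,m)$ is admissible for all $t>0$ and $m\ge m_0$.
\end{lemma}

\begin{proof}
Fix $x\ne y$ and put $u(z)=\langle z-y,x-y\rangle/|x-y|$, so that $|u|+|\Delta u|\le C$ on $M$. Let $u_m$ be the projection of $u$ on the span of $e_0,\dots,e_m$, and let $g=H_su_m$. Then
\[
u-g=-\int_0^sH_r\Delta u\,dr+H_s(u-u_m),\qquad\|u-u_m\|_2\le\|\Delta u\|_2/\lambda_{m+1}.
\]
By \eqref{eq:heat}, $\|\nabla(u-g)\|_\infty\le C\sqrt s+Cs^{-(d+2)/4}/\lambda_{m+1}$, with $C=C(d,\tau,V)$. Choose $s$, and then $m_0$, to make this at most $1/(2C_1)$. Since $u(x)-u(y)=|x-y|\ge d_M(x,y)/C_1$, we get
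\[
\frac{d_M(x,y)}{2C_1}\le g(x)-g(y)=\sum_{i=1}^me^{-s\lambda_i}\langle u,e_i\rangle\big(e_i(x)-e_i(y)\big)\le\frac{e^{\lambda_mt/2}\|u\|_2}{c_t}\,|\varphi(x)-\varphi(y)|.\qedhere
\]
\end{proof}

Thus the regularity condition $(*)$ of \cite{BM} is not needed when $m\ge m_0$. Under $(*)$, the pair chosen in \cite{BM} is admissible whether or not $m\ge m_0$, with $\Lambda=2$; see Appendix~\ref{app:tm}.

\subsection{Local parametrization}

We use the eigenfunctions themselves as coordinates, as in \cite{JMS}. Like harmonic coordinates \cite{DK}, they gain regularity, so no assumption on Christoffel symbols is needed.

\begin{lemma}\label{lem:chart}
Let $(t,m)$ be admissible. For $p\in M$, let $\Pi_T$ be the orthogonal projector on $T=T_{\varphi(p)}\varphi(M)$. Then $\xi=\Pi_T(\varphi-\varphi(p))$ maps a neighborhood of $p$ diffeomorphically onto a ball $B_T(0,r_0)$ with $r_0\ge c$. This neighborhood contains every $x$ with $|\varphi(x)-\varphi(p)|\le c$. The map $F=\varphi\circ\xi^{-1}-\varphi(p)$ satisfies
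\[
F(0)=0,\qquad d_0F=\mathrm{id}_T,\qquad\|F\|_{C^{k,1/2}}\le C.
\]
\end{lemma}

\begin{proof}
In the chart $\Psi_p$ the metric is uniformly elliptic and bounded in $C^{k-1}$. The equation $\Delta e_i=-\lambda_ie_i$, in divergence form, bounds $e_1,\dots,e_m$, and hence $\xi$, in $C^{k-1,1/2}$. By \eqref{eq:bilip}, $d_p\xi=d_p\varphi$ has a bounded inverse. The inverse function theorem makes $\xi$ a chart onto a ball of uniform radius, with inverse bounded in $C^{k-1,1/2}$. In this chart the chain rule gives
\[
\Delta=\sum_{a,b}\langle\nabla\xi^a,\nabla\xi^b\rangle\,\partial_a\partial_b+\sum_a(\Delta\xi^a)\,\partial_a .
\]
Each $\Delta\xi^a$ is a bounded linear combination of $e_1,\dots,e_m$. So this uniformly elliptic operator has coefficients bounded in $C^{k-2,1/2}$, and the nondivergence estimate bounds $e_i\circ\xi^{-1}$ in $C^{k,1/2}$ on a smaller ball $B_T(0,r_0)$.

A path from $p$ can leave the chart only by reaching $|\xi|=r_0$. So the chart contains the geodesic ball of radius $r_0/\Lambda$ about $p$, and \eqref{eq:bilip} gives the remaining claim.
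\end{proof}

\section{Convergence of eigenvectors and finite sample error of the Diffusion Map}\label{sec:conv}

\begin{lemma}[Cell counts]\label{lem:cells}
Let $\delta\le c$ and $0<\theta<1$. There is a partition of $M$ into cells of geodesic diameter at most $\delta$ and volume at least $c_d\delta^d$, where $c_d$ depends only on $d$, with the following property. Outside an event of probability $C\delta^{-d}\exp(-c_d\theta^2nf_{\min}\delta^d/3)$, every cell $U$ contains between $(1-\theta)nP(U)$ and $(1+\theta)nP(U)$ sample points.
\end{lemma}

\begin{proof}
Take the Voronoi cells of a maximal $\delta/2$-separated set. Each contains a ball of radius $\delta/4$ and lies in a ball of radius $\delta/2$. Apply Chernoff's bound to each of these at most $C\delta^{-d}$ cells.
\end{proof}

Let $G_s(x,y)=(4\pi s)^{-d/2}e^{-|x-y|^2/4s}$. The volume growth in \eqref{eq:geom} gives
\begin{equation}\label{eq:moment}
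\int_MG_s(x,y)\Big(1+\frac{|x-y|^2}{s}\Big)dy\le C\qquad(s>0).
\end{equation}
The next proof starts from the identity behind Huisken's monotonicity formula \cite{Huisken}.

\begin{lemma}[Gaussian and heat kernels]\label{lem:gauss}
For $x\in M$ and $0<s\le1$,
\[
\int_M|G_s(x,y)-K_s(x,y)|\Big(1+\frac{|x-y|^2}{s}\Big)dy\le Cs .
\]
\end{lemma}

\begin{proof}
Put $z=y-x$ and differentiate in $y$. From $\Delta|z|^2=2d+2\langle z^\perp,\nu\rangle$ and $\big|\nabla|z|^2\big|^2=4|z|^2-4|z^\perp|^2$ we get
\[
(\partial_r-\Delta)G_r=\Big(\frac{|z^\perp|^2}{4r^2}+\frac{\langle z^\perp,\nu\rangle}{2r}\Big)G_r .
\]
By \eqref{eq:federer}, the absolute value of this is at most $C(|z|^4/r^2+|z|^2/r)G_r\le CG_{2r}$.

Let $b(y)=1+|z|^2/s$, and let $u$ be smooth with $|u|\le b$. Since $\Delta|z|^2\le C$, we have $|H_ru|\le H_rb\le b+Cr/s\le Cb$ for $r\le s$. The function $J(r)=\int G_r(x,y)H_{s-r}u(y)\,dy$ has $J(0+)=H_su(x)$ and $J(s)=\int G_s(x,y)u(y)\,dy$. Integration by parts and \eqref{eq:moment} give
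\[
|J'(r)|=\Big|\int(\partial_r-\Delta)G_r\cdot H_{s-r}u\,dy\Big|\le C\int G_{2r}\,b\,dy\le C .
\]
Hence $|\int(G_s-K_s)u\,dy|\le Cs$. Take the supremum over $u$.
\end{proof}

\begin{theorem}[Embedding error]\label{thm:embed}
There is a constant $C_0$ such that, if $n\ge C_0$ and $\Gamma_m\ge C_0h$, then with probability at least $1-n^{-2}$ there is an orthonormal eigenbasis for which
\[
\max_{1\le j\le n}|\hat Y_j-\varphi(X_j)|\le Ch .
\]
\end{theorem}

\begin{proof}
Write $G=G_{h^2}$ and $H=H_{h^2}$, and let $a\approx b$ mean $a=b(1+O(h^2))$.

\emph{Step 1: the graph as an operator on $M$.}
Apply Lemma~\ref{lem:cells} with $\delta=h^4$ and $\theta=h^2$. Since $nh^{4d+4}=h^{-9}\log n$, it fails with probability at most $n^{-2}$. The rest of the proof is deterministic.

Split each cell into pieces of equal volume, one piece $U_j$ for each $X_j$ in the cell. Put $a_h=(4\pi h^2)^{d/2}$. For $x\in U_i$ and $y\in U_j$ we have $|X_i-X_j|^2=|x-y|^2+O(h^4)$, so $k_h(X_i,X_j)\approx a_hG(x,y)$. The cell counts give $nf(y)|U_j|\approx1$. By Lemma~\ref{lem:gauss} and $|Hf-f|\le L_fh^2$,
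\[
q_i\approx a_hn\int G(x,y)f(y)\,dy\approx a_hnf(x)\approx a_h/|U_i| .
\]
Therefore
\[
w(x,y):=\frac{a_hW_{ij}}{|U_i||U_j|}\approx G(x,y),\qquad\rho(x):=\int w(x,y)\,dy=\frac{a_h\mathsf D_{ii}}{|U_i|}\approx1 .
\]
Identify vectors in $\R^n$ with functions constant on each $U_j$. The Markov operator $Q$ with kernel $w(x,y)/\rho(x)$ acts as $\mathsf D^{-1}W$ on these functions and vanishes on their orthogonal complement. By Lemma~\ref{lem:gauss} and \eqref{eq:moment}, both $E=w-K_{h^2}$ and $E=w/\rho-K_{h^2}$ satisfy
\begin{equation}\label{eq:E}
\int|E(x,y)|\,(h+|x-y|)^2\,dy\le Ch^4 .
\end{equation}

\emph{Step 2: eigenvalues.}
We have $(Q-H)u(x)=\int(w/\rho-K_{h^2})(x,y)\,(u(y)-u(x))\,dy$. So \eqref{eq:E} gives
\[
\|(Q-H)u\|_\infty\le C\min\{h^2\|u\|_\infty,\ h^3\|\nabla u\|_\infty\}.
\]
Take $N$ odd with $s=Nh^2\in[1,2]$. Since $Q^N-H_s=\sum_{l=0}^{N-1}Q^{N-1-l}(Q-H)H^l$ and $Q$ is a contraction on $L^\infty$, \eqref{eq:heat} yields
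\begin{equation}\label{eq:power}
\|Q^N-H_s\|_{L^\infty\to L^\infty}\le Ch^2+C\sum_{l=1}^{N-1}\frac{h^3}{h\sqrt l}\le Ch .
\end{equation}
As $\rho\approx1$, the same bound holds for $\rho^{1/2}Q^N\rho^{-1/2}-H_s$. This operator has a symmetric kernel, so by Schur's test its $L^2$ norm is also $O(h)$. Weyl's inequality gives, for $i\le m$,
\begin{equation}\label{eq:eig}
(1-h^2\mu_i)^N=e^{-s\lambda_i}+O(h),\qquad\text{and hence}\qquad\mu_i=\lambda_i+O(h).
\end{equation}

\emph{Step 3: eigenvectors are close to eigenspaces.}
For $1\le i\le m$, let $u_i$ be the positive multiple of $v_i$ with $\int\rho u_i^2=1$, and let $\psi_i=e^{s\lambda_i}H_su_i$. By \eqref{eq:heat}, $\psi_i$ and $\nabla\psi_i$ are bounded. By \eqref{eq:power} and \eqref{eq:eig}, $\|u_i-\psi_i\|_\infty\le Ch\|u_i\|_\infty$. As $h$ is small, it follows that $\|u_i\|_\infty\le C$ and
\begin{equation}\label{eq:close}
\|u_i-\psi_i\|_\infty\le Ch,\qquad|u_i(x)-u_i(y)|\le C(h+|x-y|).
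\end{equation}
Let $g=H_sg_0$ with $\|g_0\|_2=1$, so that $g$ and $\nabla g$ are bounded. The symmetry of $E=w-K_{h^2}$, together with \eqref{eq:E} and \eqref{eq:close}, gives
\[
\big\langle\rho(I-Q)u_i-(I-H)u_i,\ g\big\rangle=\frac12\iint E(x,y)\big(u_i(x)-u_i(y)\big)\big(g(x)-g(y)\big)\,dx\,dy=O(h^4).
\]
Here $\rho(I-Q)u_i=h^2\mu_iu_i+O(h^4)$. Taking the supremum over $g_0$, we obtain
\[
\|\mu_i\psi_i-h^{-2}(I-H)\psi_i\|_2\le Ch^2 .
\]
Since $|h^{-2}(1-e^{-h^2\lambda})-\lambda|\,e^{-s\lambda}\le h^2$ for all $\lambda\ge0$, this gives $\|(\Delta+\mu_i)\psi_i\|_2\le Ch^2$.

If $C_0$ is large, \eqref{eq:eig} shows that every eigenvalue of $-\Delta$ other than $\lambda_i$ is at distance at least $h$ from $\mu_i$. So $\psi_i$, and with it $u_i$, is within $Ch$ in $L^2$ of the $\lambda_i$-eigenspace.

\emph{Step 4: the uniform bound.}
The $u_i$ are orthonormal for the weight $\rho\approx1$. Project each on its eigenspace and apply Gram--Schmidt within each eigenspace. This gives orthonormal eigenfunctions with $\|u_i-e_i\|_2\le Ch$. Since $\psi_i-e_i=e^{s\lambda_i}H_s(u_i-e_i)$, \eqref{eq:heat} and \eqref{eq:close} give $\|u_i-e_i\|_\infty\le Ch$.

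Finally, counting the cells that lie in $B(X_j,h)$ and those that meet it gives
\[
n_j=nf(X_j)\,\omega_dh^d(1+O(h))=\omega_dh^d|U_j|^{-1}(1+O(h)).
\]
So \eqref{eq:norm} says that $v_i=(1+O(h))u_i$. As $e_i$ is Lipschitz, $v_i(j)=e_i(X_j)+O(h)$. Together with \eqref{eq:eig}, this proves the theorem.
\end{proof}

\subsection{Related results}

Treating vectors as step functions on small sets follows \cite{BIK,GGHS}. Iterates of the ambient Gaussian kernel were compared with the heat semigroup in \cite{SWW}, and \cite{WR} took a semigroup approach to spectral convergence on flat tori. The closest work is that of Cheng and Wu \cite{CW26}, which has one-step bounds of orders $h^2$ and $h^3$ and telescopes against heat smoothing, as in Step 2. They use the parametrix expansion on a fixed smooth manifold and treat one test function at a time. Here Lemma~\ref{lem:gauss} replaces the expansion and makes the constants uniform. Step 1 gives an operator norm bound, from which the spectrum can be read.

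The bound from \cite{DWW} used in \cite{BM} is $O(h^{1/2})$. At the prescribed bandwidth it has exponent $\frac1{8d+26}$, whereas the argument of \cite{BM} needs $\frac1{8d+16}$. Theorem~\ref{thm:embed} has exponent $\frac1{4d+13}$, which closes this gap. Faster rates are known in other settings \cite{CW22,CGL,WR}, and we do not try to optimize.

\section{Finite sample error of the tangent space estimation}\label{sec:tangent}

Tangent spaces are estimated on a uniformly chosen subsample of size $\tiln$. By exchangeability we take it to be the first $\tiln$ points. As in \cite{AL,BM}, the bandwidth is
\[
\tilh=\Big(C_*\frac{f_{\max}^2\log\tiln}{f_{\min}^3(\tiln-1)}\Big)^{1/d}.
\]
Here $C_*$ is a fixed constant, large in terms of $d$, $k$ and $\Lambda$. For the parameters of \cite{BM} it depends only on $d$ and $k$.

The local polynomial estimator of degree $\ell$ at $\hat Y_j$ minimizes
\[
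\sum_{i\le\tiln:\ |\hat Y_i-\hat Y_j|\le\tilh}|R(\hat Y_i-\hat Y_j)|^2,\qquad R(z)=z-\Pi z-\sum_{l=2}^{\ell}A_l\big((\Pi z)^{\otimes l}\big),
\]
over orthogonal projectors $\Pi$ of rank $d$ and symmetric tensors with $\|A_l\|_{\rm op}\le1/\tilh$. For any minimizer we set $\hat T_j=\operatorname{Im}\hat\Pi$. The loss is $\angle(T,T')=\|\Pi_T-\Pi_{T'}\|\le1$.

In \cite{BM} the estimator is described as having degree $k$, while the displayed sum stops at $k-1$. We treat both, so let $\ell\in\{k-1,k\}$ and $\beta=\min\{\ell+1,\,k+\frac12\}$.

\subsection{Upper bound}

The comparison with the Taylor polynomial below, and the use of the linear coefficient, come from \cite{AL}. A single cell replaces their concentration inequality over polynomials. The lemma is deterministic, so the errors $\hat Y_i-Y_i$ may depend on the sample in any way.

\begin{lemma}\label{lem:fit}
There is $\alpha=\alpha(d,k)\in(0,\frac18]$ with the following property. Let $(t,m)$ be admissible, $\tilh\le c$, and $\max_i|\hat Y_i-Y_i|\le\sigma\le\tilh/8$. Suppose the subsample has the cell counts of Lemma~\ref{lem:cells}, with $\tiln$ in place of $n$, $\delta=\alpha\tilh/\Lambda$ and $\theta=\frac12$. Then
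\[
\max_{j\le\tiln}\angle\big(T_{Y_j}\varphi(M),\hat T_j\big)\le C\big(\tilh^{\beta-1}+\sigma/\tilh\big).
\]
\end{lemma}

\begin{proof}
Write $r=\tilh$ and $\eta=r^\beta+\sigma$. By scaling and the equivalence of norms in finite dimension, we can choose $\alpha$ so that every polynomial $g$ of degree at most $k^2$ on $\R^d$ satisfies
\begin{equation}\label{eq:markov}
\max_{|v|\le r}\|d_vg\|\le\frac1{2\alpha r}\max_{|v|\le r/2}|g(v)| .
\end{equation}
Taking inner products with unit vectors extends this to vector-valued $g$.

Fix $j$, apply Lemma~\ref{lem:chart} at $p=X_j$, and let $F_\ell$ be the Taylor polynomial of $F$ of degree $\ell$. Put $z_i=\hat Y_i-\hat Y_j$ and $\mathcal I=\{i\le\tiln:|z_i|\le r\}$. For $i\in\mathcal I$ we have $|Y_i-Y_j|\le2r$. So $X_i$ lies in the chart, and $\xi_i=\xi(X_i)$ satisfies
\[
|\xi_i|\le2r,\qquad|z_i-F_\ell(\xi_i)|\le C\eta,\qquad|\Pi_Tz_i-\xi_i|\le2\sigma .
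\]
Also $\#\mathcal I\le C\tiln r^d$, by \eqref{eq:bilip} and the cell counts.

For small $r$, the residual $z-F_\ell(\Pi_Tz)$ is a competitor in the minimization, and it is $O(\eta)$ at each $z_i$, $i\in\mathcal I$. So the optimal residual $\hat R$ has $\sum_{\mathcal I}|\hat R(z_i)|^2\le C\tiln r^d\eta^2$. The constraint $\|A_l\|_{\rm op}\le1/r$ bounds the Lipschitz constant of $\hat R$ on $B(0,Cr)$. Hence $g=\hat R\circ F_\ell$, a polynomial of degree at most $k^2$ on $T$, satisfies
\begin{equation}\label{eq:ls}
\sum_{i\in\mathcal I}|g(\xi_i)|^2\le C\tiln r^d\eta^2 .
\end{equation}

Let $\gamma$ be the maximum of $|g|$ on $\{|v|\le r/2\}$, attained at $\xi(x_0)$ with $x_0$ in the chart. The cell containing $x_0$ holds at least $c\tiln r^d$ subsample points $X_i$, and each has $|Y_i-\varphi(x_0)|\le\alpha r$. For these points
\[
|z_i|\le|F(\xi(x_0))|+\alpha r+2\sigma\le\tfrac r2+Cr^2+\tfrac r8+\tfrac r4\le r,\qquad|\xi_i-\xi(x_0)|\le\alpha r .
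\]
So $i\in\mathcal I$, and $|g(\xi_i)|\ge\gamma/2$ by \eqref{eq:markov}. Now \eqref{eq:ls} gives $\gamma\le C\eta$, and \eqref{eq:markov} gives $\|d_0g\|\le C\eta/r$. But $d_0g=(I-\hat\Pi)|_T$. Its norm is $\angle(T,\hat T_j)$, because the two spaces have the same dimension.
\end{proof}

\begin{theorem}[Tangent space rate after Diffusion Maps]\label{thm:main}
Let $\PP$ satisfy Assumptions~\ref{as:reach}--\ref{as:dens} and let $(t,m)$ be admissible. Let $\PP_n=\{P\in\PP:\Gamma_m\ge C_0h\}$, and define $\varphi$ with the eigenbasis of Theorem~\ref{thm:embed} (with any eigenbasis where that theorem provides none). Then, for $2\le\tiln\le n$,
\begin{equation}\label{eq:general}
\sup_{P\in\PP_n}\mathbb E\max_{1\le j\le\tiln}\angle\big(T_{Y_j}\varphi(M),\hat T_j\big)\le C\big(\tilh^{\beta-1}+h/\tilh\big).
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
\sup_{P\in\PP_n}\mathbb E\max_{1\le j\le\tiln}\angle\big(T_{Y_j}\varphi(M),\hat T_j\big)\le C\Big(\frac{\log n}{n}\Big)^{\frac{k-1}{(8d+16)k}}
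\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\ell=k$ and $\tiln=\big\lceil n^{\frac d{(8d+16)k}}\big\rceil$;
\item[(b)] $\ell=k-1$ and $\tiln=\big\lceil(n/\log n)^{\frac d{(8d+16)k}}\log n\big\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
The loss is at most $1$, so we may assume that $\tilh$ and $h/\tilh$ are below a small constant. Then $n$ is large, and Theorem~\ref{thm:embed} gives $\sigma=Ch\le\tilh/8$ outside an event of probability $n^{-2}\le h/\tilh$.

For $\delta=\alpha\tilh/\Lambda$ we have $\tiln f_{\min}\delta^d\ge C_*(\alpha/\Lambda)^d\log\tiln$. So for large $C_*$, the cell counts of the subsample fail with probability at most $C\tiln\cdot\tiln^{-k-1}\le C\tilh^k$. Outside these two events Lemma~\ref{lem:fit} applies, which proves \eqref{eq:general}.

Put $\varepsilon=(\log n/n)^{1/((8d+16)k)}$. Then $h\le\varepsilon^k$, because $4d+13\le8d+16$. In case (b), $\tilh\asymp\varepsilon$ and $\beta=k$. In case (a), $c\varepsilon\le\tilh\le C\varepsilon(\log n)^{1/d}$ and $\beta=k+\frac12$, and the extra half power absorbs the logarithm. In both cases \eqref{eq:general} is $O(\varepsilon^{k-1})$.
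\end{proof}

\subsection{Remarks and discussion}

Case (a) has the subsample size, the bandwidths and the rate printed in \cite{BM}. If degree $k-1$ is combined with that subsample size, \eqref{eq:general} gives
\[
C\Big(\frac{\log\tiln}{\tiln}\Big)^{\frac{k-1}d}\asymp(\log n)^{\frac{k-1}d}\,n^{-\frac{k-1}{(8d+16)k}} .
\]
The calculation in \cite{BM} reaches this same expression, and then loses a power of $\log n$ in simplifying it. For this combination \eqref{eq:rate} is false, already on the circle (Appendix~\ref{app:log}). This is why case (b) enlarges the subsample by a logarithmic factor.

A larger subsample improves the rate. Choosing $\tiln$ so that $\tilh\asymp h^{1/k}$ in \eqref{eq:general} gives $C(\log n/n)^{\frac{k-1}{(4d+13)k}}$ for either degree.

Every $P\in\PP$ belongs to $\PP_n$ for large $n$, also when eigenvalues are repeated. We make no claim for $\Gamma_m<C_0h$ or for densities that are merely bounded. As explained in Section~\ref{sec:ass}, these cases are outside the setting of the proof in \cite{BM} as well.

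\section{Conclusion}

The tangent space rate after DM needs only two properties of $\varphi$: a lower bound on distances and a smooth local graph. The sample enters only through cell counts. At scale $h^4$ they make the graph a perturbation of the heat semigroup, and at scale $\tilh$ they determine the local polynomial fit. Together these give the bound $C(\tilh^{\beta-1}+h/\tilh)$, which contains the rate of \cite{BM}.

\begin{thebibliography}{99}\small
\bibitem{CL} R. R. Coifman and S. Lafon, ``Diffusion maps,'' \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem{BBG} P. B\'erard, G. Besson and S. Gallot, ``Embedding Riemannian manifolds by their heat kernel,'' \emph{Geom. Funct. Anal.} 4, 1994.
\bibitem{Bates} J. Bates, ``The embedding dimension of Laplacian eigenfunction maps,'' \emph{Appl. Comput. Harmon. Anal.} 37, 2014.
\bibitem{Portegies} J. W. Portegies, ``Embeddings of Riemannian manifolds with heat kernels and eigenfunctions,'' \emph{Comm. Pure Appl. Math.} 69, 2016.
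\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev, ``Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator,'' \emph{Found. Comput. Math.} 20, 2020.
\bibitem{CW22} X. Cheng and N. Wu, ``Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation,'' \emph{Appl. Comput. Harmon. Anal.} 61, 2022.
\bibitem{BP} E. Bae and W. Polonik, ``First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds,'' arXiv:2611.13623, 2026.
\bibitem{DWW} D. B. Dunson, H.-T. Wu and N. Wu, ``Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples,'' \emph{Appl. Comput. Harmon. Anal.} 55, 2021.
\bibitem{CGL} J. Calder, N. Garc\'ia Trillos and M. Lewicka, ``Lipschitz regularity of graph Laplacians on random data clouds,'' \emph{SIAM J. Math. Anal.} 54, 2022.
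\bibitem{WR} C. L. Wormell and S. Reich, ``Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation,'' \emph{SIAM J. Numer. Anal.} 59, 2021.
\bibitem{CW26} X. Cheng and N. Wu, ``Learning manifold diffusion semigroups from graph transition matrices,'' arXiv:2605.25383, 2026.
\bibitem{BM} W. Bo and M. Meil\u{a}, ``How well behaved is finite dimensional Diffusion Maps embedding?'' arXiv:2412.03992, 2024.
\bibitem{AL} E. Aamari and C. Levrard, ``Nonasymptotic rates for manifold, tangent space and curvature estimation,'' \emph{Ann. Statist.} 47, 2019.
\bibitem{Federer} H. Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{AKC} E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman, ``Estimating the reach of a manifold,'' \emph{Electron. J. Stat.} 13, 2019.
\bibitem{BLW} J.-D. Boissonnat, A. Lieutier and M. Wintraecken, ``The reach, metric distortion, geodesic convexity and the variation of tangent spaces,'' \emph{J. Appl. Comput. Topol.} 3, 2019.
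\bibitem{LY} P. Li and S.-T. Yau, ``On the parabolic kernel of the Schr\"odinger operator,'' \emph{Acta Math.} 156, 1986.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{JMS} P. W. Jones, M. Maggioni and R. Schul, ``Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels,'' \emph{Proc. Natl. Acad. Sci.} 105, 2008.
\bibitem{DK} D. DeTurck and J. Kazdan, ``Some regularity theorems in Riemannian geometry,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 1981.
\bibitem{Huisken} G. Huisken, ``Asymptotic behavior for singularities of the mean curvature flow,'' \emph{J. Differential Geom.} 31, 1990.
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, ``A graph discretization of the Laplace--Beltrami operator,'' \emph{J. Spectr. Theory} 4, 2014.
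\bibitem{SWW} O. G. Smolyanov, H. v. Weizs\"acker and O. Wittich, ``Chernoff's theorem and discrete time approximations of Brownian motion on manifolds,'' \emph{Potential Anal.} 26, 2007.
\bibitem{Wang} F.-Y. Wang, ``Sharp explicit lower bounds of heat kernels,'' \emph{Ann. Probab.} 25, 1997.
\end{thebibliography}

\appendix
\section{Appendix}

Both parts concern the comparison with \cite{BM}. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{The selection of $t$ and $m$ by Bo and Meil\u{a}}\label{app:tm}

We check that their pair is admissible, by condensing their global reach argument. They define $\epsilon'$ so that $8\epsilon'$ is the lower bound of \cite{Wang} for $K_t(x,x)$. Using \cite{Portegies}, they choose $t$ and $m$ with two properties. First, $\varphi$ is an embedding with $1-\epsilon<|d\varphi(v)|<1+\epsilon$ for unit vectors $v$, where $\epsilon<1$ is fixed. Second, truncating the expansion of $K_t$ at index $m$ changes it by at most $\epsilon'$.

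Let $1/\tau_l$ be their bound for the second fundamental form of $\varphi(M)$. Their assumption $(*)$ is a rearrangement of the statement that the Li--Yau upper bound for $K_t(x,y)$ is at most $4\epsilon'$ whenever $(1+\epsilon)d_M(x,y)\ge2\sqrt2\,\tau_l$. For such $x,y$,
\[
c_t^{-2}|\varphi(x)-\varphi(y)|^2\ge K_t(x,x)+K_t(y,y)-2K_t(x,y)-4\epsilon'\ge4\epsilon',
\]
which gives \eqref{eq:bilip} because the diameter is bounded.

For the other pairs, a shortest geodesic of $\varphi(M)$ from $\varphi(x)$ to $\varphi(y)$ has length $s$ between $(1-\epsilon)d_M(x,y)$ and $2\sqrt2\,\tau_l$. Its curvature in $\R^m$ is at most $1/\tau_l$, so its direction stays within the angle $\sqrt2<\pi/2$ of its direction at the midpoint. Hence $|\varphi(x)-\varphi(y)|\ge s\cos\sqrt2$, and \eqref{eq:bilip} holds again.

\subsection{Example of $S^1$}\label{app:log}

Take the uniform distribution on the unit circle, any $t>0$, any even $m$, $k=2$, $\ell=1$ and $\tiln=\lceil n^{1/48}\rceil$. We show that \eqref{eq:rate} fails. Here $\tilh\asymp n^{-1/48}\log n$ and $h=(\log n/n)^{1/17}$. The estimator is equivariant under orthogonal maps of $\R^m$, and up to such a map $\varphi(s)=(a_l\cos ls,\,a_l\sin ls)_{l\le m/2}$ with $a_l>0$.

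Let $s_i\in(-\pi,\pi]$ be the angle from $X_1$ to $X_i$. Then $|Y_i-Y_1|\le\tilh$ exactly when $|s_i|\le r$, for a deterministic $r\asymp\tilh$. Since $\tiln h\to0$, with probability tending to one no $s_i$, $i\le\tiln$, is within $Ch$ of $\pm r$. By Theorem~\ref{thm:embed}, the fit at $\hat Y_1$ then uses exactly the set $\mathcal I=\{2\le i\le\tiln:|s_i|\le r\}$. Its size $N$ is of order $\log n$ with probability tending to one.

For $i\in\mathcal I$ we have $z_i=\hat Y_i-\hat Y_1=s_i\varphi'+\frac12s_i^2\varphi''+O(\tilh^3+h)$. The derivatives $\varphi'$ and $\varphi''$ at $X_1$ are orthogonal, and have nonzero constant lengths. So $\Sigma=\sum_{\mathcal I}z_iz_i^\top$ satisfies
\[
\|\Sigma\|\le N\tilh^2,\qquad\langle\varphi'',\Sigma\varphi'\rangle=\tfrac12|\varphi'|^2|\varphi''|^2\sum_{i\in\mathcal I}s_i^3+O\big(N(\tilh^4+h\tilh)\big).
\]
Given $\mathcal I$, these $s_i$ are independent and uniform on $[-r,r]$. By the central limit theorem, $|\sum_{\mathcal I}s_i^3|\ge c\sqrt N\,\tilh^3$ with probability at least $\frac12$, and this dominates the error term.

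The line $\hat T_1$ is spanned by an eigenvector of $\Sigma$, so $|\langle\varphi'',\Sigma\varphi'\rangle|\le C\|\Sigma\|\,\angle(T_{Y_1}\varphi(M),\hat T_1)$. Therefore, for large $n$,
\[
\mathbb E\,\angle\big(T_{Y_1}\varphi(M),\hat T_1\big)\ge\frac{c\,\tilh}{\sqrt{\log n}}\asymp n^{-1/48}\sqrt{\log n},
\]
which is not $O\big((\log n/n)^{1/48}\big)$.

\end{document}
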